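\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}

\title{\textbf{Linear feedback laws for the sterile insect technique in heterogeneous habitats: the exact uniform gain}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Sterile Insect Technique (SIT) model on a network of patches or in a bounded domain. Vital rates are constant and females mate on emergence, while the carrying capacity and the movement of adults vary in space and time. Sterile and wild males may move differently, provided the Kullback--Leibler divergence between their paths is at most $\eta$. We determine all local linear feedback laws with nonnegative gains that make extinction globally exponentially stable, uniformly over these habitats. Every such law must use the aquatic stage. For the law that releases $\psi$ sterile males per emerging wild male, the condition is $\gamma\psi>(R-1)\Theta$. Here $R$ is the offspring number, $\gamma$ is the mating competitiveness, and $\Theta\ge1$ is such that $\Theta-1-\log\Theta$ equals $\eta$ plus the divergence between the two male lifetimes. Below this threshold there is a two-patch population that no control can eliminate if its release rate never exceeds $\psi$ times the male emergence rate. We also give explicit sufficient gains for unequal male diffusion coefficients in a time-independent environment.
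\end{abstract}

\noindent\textbf{Keywords:} Sterile Insect Technique, Linear feedback, Robust global stabilisation, Metapopulation, Reaction--diffusion system, Relative entropy.

\section{Introduction}

The Sterile Insect Technique reduces a pest population by making its females mate with sterilised males. Its basic rule goes back to Knipling \cite{Kn}. If $R$ is the basic offspring number and $\gamma$ the competitiveness of sterile males, the ratio $M_s/M$ of sterile to wild males should exceed
\begin{equation}
r^*:=\frac{R-1}{\gamma}.
\end{equation}
For well-mixed populations, this ratio has been enforced by impulsive feedback \cite{BCDV}, by backstepping \cite{AAC} and by piecewise linear laws \cite{Bl}. Agbo Bidi \cite{A} obtained it with two linear laws, both of which combine the aquatic stage with male densities. That paper also asks which variable the releases have to be proportional to: males, females or eggs.

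Less is known when space is taken into account. Agbo Bidi, Almeida and Coron \cite{AAC2} stabilise a related reaction--diffusion model by a nonlinear law, assuming that sterile and wild males have the same diffusion coefficient. Bliman, Nguyen and Vauchelet \cite{BNV} allow different movement rates, for two patches and open-loop releases. When the two kinds of males move differently they separate, and a release rule designed for one patch need not maintain the ratio $r^*$.

We answer the question of \cite{A} for laws that must work without knowledge of the habitat. We take the five-state model of \cite{SBD,A}, in which vital rates are constant and females mate on emergence. We allow any finite network or smooth bounded domain, any carrying capacity, and oviposition away from the place where females are counted. Movement may be arbitrarily fast and may depend on time. The two male movements are linked only by a bound $\eta$ on their Kullback--Leibler divergence. Our results are the following.
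\begin{itemize}
\item Theorem~\ref{thm:main} gives a necessary and sufficient condition for a local linear law with nonnegative gains to stabilise all these habitats with uniform constants. Laws based on adults alone fail, however large their gains.
\item Theorem~\ref{thm:opt} shows that the law based on the aquatic stage alone is optimal in the worst case. No control, even one that is nonlinear, nonlocal and adapted to the habitat, can always succeed with a ratio of release rate to male emergence rate bounded by a number below its threshold.
\item Theorem~\ref{thm:diff} treats unequal diffusion coefficients, for which the divergence is infinite. For time-independent environments and data below the carrying capacity, it gives sufficient gains that do not depend on the domain.
\end{itemize}

The proofs do not bound $M_s/M$ pointwise. They bound the mean of $M/M_s$ over all emerging females, by means of a relative entropy. The decay of relative entropy under linear transport is classical \cite{MMP}, and so is the estimate of its growth for two different generators \cite{BRS,HPST}. A different convex function of $(M,M_s)$ is used in \cite{AAC,AAC2}. The step that appears to be new is to use the entropy dissipated by the \emph{source} terms, which controls exactly the mean that we need.

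Section~\ref{sec:model} describes the model and the class of habitats. Section~\ref{sec:entropy} proves the entropy inequality, and Sections~\ref{sec:all}, \ref{sec:egg} and \ref{sec:diff} prove the three theorems.

\section{Sterile insect technique control system in a habitat}\label{sec:model}

We use the notation of \cite{A}. The states are the aquatic stage $E$, the females $F$ and $F_s$ mated with wild and with sterile males, the wild males $M$ and the sterile males $M_s$. The positive constants $\beta_E$ and $\nu_E$ are the oviposition and emergence rates, $\delta_E,\delta_F,\delta_M,\delta_s$ are the death rates, $\nu\in(0,1)$ is the proportion of females, and $\gamma>0$. We write
\[
a=\nu_E+\delta_E,\qquad b=\nu\nu_E,\qquad c=(1-\nu)\nu_E,\qquad R=\frac{\beta_Eb}{a\delta_F},
\]
and we assume throughout that $R>1$ and $\delta_s\ge\delta_M$.

The insects live in a set $\Omega$. We consider two kinds of sets, with their \emph{movement operators}.
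\begin{itemize}
\item[(N)] $\Omega$ is a finite set with the counting measure, and $(Lv)_i=\sum_{j\ne i}(m_{ij}v_j-m_{ji}v_i)$. The rate $m_{ij}\ge0$ of jumps from $j$ to $i$ is a bounded measurable function of time.
\item[(D)] $\Omega\subset\mathbb R^n$ is a smooth bounded connected open set, and $Lv=\operatorname{div}(D\nabla v-wv)$ with the Neumann condition. The coefficient $D>0$ and the drift $w$ are smooth on $[0,\infty)\times\overline\Omega$, and $w$ is tangent to $\partial\Omega$.
\end{itemize}
In both cases the propagator of $L$ on $L^1(\Omega)$ preserves positivity and mass. We denote the $L^1$ norm by $\norm{\cdot}$.

A \emph{habitat} consists of $\Omega$, three movement operators $L_F,L_M,L_s$, a measurable capacity $K:[0,\infty)\times\Omega\to(0,\infty)$, and a positive mass-preserving linear operator $\Pi$ on $L^1(\Omega)$. This operator says where females lay their eggs; $\Pi=\mathrm{Id}$ means that they lay on the spot. The control system is
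\begin{equation}\label{sys}
\begin{aligned}
\partial_tE&=\beta_E(\Pi F)\Big(1-\frac EK\Big)-aE,\\
\partial_tF&=L_FF+bpE-\delta_FF,\qquad\qquad p=\frac{M}{M+\gamma M_s},\\
\partial_tM&=L_MM+cE-\delta_MM,\\
\partial_tF_s&=L_FF_s+b(1-p)E-\delta_FF_s,\\
\partial_tM_s&=L_sM_s+u-\delta_sM_s .
\end{aligned}
\end{equation}
With one patch and constant $K$, this is the system of \cite{A}.

A \emph{solution} is a nonnegative $x=(E,F,M,F_s,M_s)\in C([0,\infty);L^1(\Omega)^5)$ whose reaction terms lie in $L^1_{\rm loc}([0,\infty);L^1(\Omega))$ and which satisfies Duhamel's formula. Where $M=M_s=0$, the measurable function $p$ may take any value in $[0,1]$. We write $\norm x$ for the total mass. Our estimates hold for every solution, so uniqueness plays no role. We do not study the Cauchy problem; see \cite{AAC,AAC2} for closely related systems.

To compare the two male movements, let
\[
\ell(y):=y-1-\log y\ge0\qquad(y>0).
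\]
A prime marks the coefficients of $L_s$, and unprimed coefficients are those of $L_M$. Set
\begin{equation}\label{h}
h_j:=\sum_{i\ne j}m_{ij}\,\ell\Big(\frac{m'_{ij}}{m_{ij}}\Big)\ \text{ in case (N)},\qquad
h:=\frac{|w-w'|^2}{4D}\ \text{ in case (D) with }D'=D.
\end{equation}
A term of the sum equals $m'_{ij}$ if $m_{ij}=0$, and $+\infty$ if $m'_{ij}=0<m_{ij}$. With $U_M$ the propagator of $L_M$, the \emph{divergence} of the habitat is
\begin{equation}\label{D}
\DD:=\sup_{t_0\ge0}\ \sup_{v\ge0,\ \norm v=1}\ \int_{t_0}^\infty e^{-\delta_M(t-t_0)}\int_\Omega h(t)\,U_M(t,t_0)v\ dt .
\end{equation}
We put $\DD=\infty$ in case (D) if $D'\not\equiv D$. For $\eta\ge0$, let $\HH_\eta$ be the class of habitats with $\DD\le\eta$. It is invariant under forward time shifts, and $\HH_0$ contains every habitat with $L_s=L_M$.

\begin{remark}
By Girsanov's formula, $\DD$ is the Kullback--Leibler divergence between the paths of a wild and a sterile male over a wild lifetime, for the worst common starting point. Likewise, $\ell(\delta_s/\delta_M)$ is the divergence between their lifetimes. The proofs use only \eqref{h} and \eqref{D}. As an example, let $m'_{ij}=\rho m_{ij}$, as in \cite{BNV}. If a wild male makes on average at most $n$ further jumps from any starting point, then $\DD\le n\,\ell(\rho)$.
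\end{remark}

\section{Linear feedback stabilisation}

We study all local linear laws with constant nonnegative gains,
\begin{equation}\label{law}
u=\psi\,cE+k_1F+k_2F_s+k_MM+k_sM_s .
\end{equation}
Since $cE$ is the emergence rate of wild males, the first term releases $\psi$ sterile males for each of them. A law \emph{uniformly stabilises} a class of habitats if there are $C,\omega>0$ such that every closed-loop solution, in every habitat of the class, satisfies
\begin{equation}\label{ges}
\norm{x(t)}\le Ce^{-\omega t}\norm{x(0)}\qquad\forall t\ge0 .
\end{equation}
For $Q\ge1$ and $\eta\ge0$, let $\Theta(Q,\eta)$ be the unique solution of
\begin{equation}\label{Theta}
\ell(\Theta)=\ell(Q)+\eta,\qquad\Theta\ge Q.
\end{equation}
The symbol $\iint$ denotes integration over $(0,T)\times\Omega$, where $T>0$ is arbitrary.

\subsection{An entropy inequality for the male populations}\label{sec:entropy}

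Let $\mu,\delta>0$ and $\lambda\ge0$. For nonnegative $v\in L^1(\Omega)$ and $f,g\in L^1((0,T)\times\Omega)$, consider
\begin{equation}\label{XZ}
\partial_tX=LX+g-\mu X,\qquad
\partial_tZ=L'Z+g+f+\lambda X-\delta Z,\qquad X(0)=Z(0)=v .
\end{equation}
By Duhamel's formula, and the strong maximum principle in case (D), we have $X,Z>0$ almost everywhere on $\{g>0\}$ and $Z>0$ almost everywhere on $\{f>0\}$. Integrals with weight $g$ or $f$ are taken over these sets.

\begin{proposition}\label{prop:entropy}
Assume that $(L,L',\mu)=(L_M,L_s,\delta_M)$ for a habitat in $\HH_\eta$, or that $L=L'$ is any movement operator and $\eta=0$. Put
\[
A=\norm v+\iint g,\qquad B=\iint f,\qquad \bar q=\frac{\delta A}{(\mu+\lambda)A+\mu B},
\]
and suppose that $A>0$. Then
\begin{equation}\label{master}
\iint\Big[g\,\ell\Big(\frac XZ\Big)+f\,\frac XZ\Big]\le\big(\ell(\bar q)+\eta\big)A+\bar qB .
\end{equation}
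\end{proposition}

\begin{proof}
Extend $f$ and $g$ by zero for $t>T$. Assume first that $v>0$. In case (D), assume also that $f$ and $g$ are test functions and that $v$ is a positive constant plus a nonnegative test function. Then $X$ and $Z$ are positive, and they are classical solutions in case (D). Let $q=X/Z$, $y=\bar q/q$ and
\[
H(t)=\int_\Omega X\ell(y)=\int_\Omega\Big(\bar qZ-X+X\log\frac q{\bar q}\Big)\ge0 .
\]
Then $H(0)=\ell(\bar q)\norm v$ and
\[
\dot H=\int_\Omega\Big(\log\frac q{\bar q}\ \partial_tX+(\bar q-q)\,\partial_tZ\Big).
\]

Since movement preserves mass, its contribution to $\dot H$ is $\int_\Omega(\log q\,LX-q\,L'Z)$. In case (N) this equals
\[
\sum_jX_j\sum_{i\ne j}\Big[m_{ij}\log\frac{q_i}{q_j}-m'_{ij}\Big(\frac{q_i}{q_j}-1\Big)\Big].
\]
In case (D), after an integration by parts, it equals
\[
\int_\Omega X\big[(w-w')\cdot\nabla\log q-D|\nabla\log q|^2\big].
\]
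Maximising each bracket over $q_i/q_j$, or over $\nabla\log q$, bounds both expressions by $\int_\Omega hX$. Here $h=0$ if $L=L'$.

The sources contribute the integral of $g(\ell(\bar q)-\ell(q))+f(\bar q-q)$. The remaining terms contribute the integral of
\[
X\big[\mu\log y+\lambda\bar q\,(1-1/y)-\delta(y-1)\big]\le(\mu+\lambda\bar q-\delta)(\bar qZ-X),
\]
where we used $\log y\le y-1$ and $1-1/y\le y-1$. Therefore
\begin{equation}\label{Hdot}
\dot H+\int_\Omega\big(g\,\ell(q)+fq\big)\le\ell(\bar q)\norm g+\bar q\norm f+\int_\Omega hX+(\mu+\lambda\bar q-\delta)\big(\bar q\norm Z-\norm X\big).
\end{equation}
Integrating \eqref{XZ} gives
\[
\int_0^\infty\norm X\,dt=\frac A\mu,\qquad \delta\int_0^\infty\norm Z\,dt=A+B+\frac{\lambda A}\mu .
\]
By the choice of $\bar q$, the last term of \eqref{Hdot} thus has integral zero over $(0,\infty)$. Duhamel's formula and \eqref{D} give $\int_0^\infty\int_\Omega hX\le\eta A$. We integrate \eqref{Hdot} over $(0,t)$, use $H(t)\ge0$ and let $t\to\infty$. This proves \eqref{master}.

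General data are $L^1$ limits of data of the above type. The solutions then converge in $C([0,T];L^1(\Omega))$, and along a subsequence the data and the solutions converge almost everywhere. The right-hand side of \eqref{master} converges, and Fatou's lemma applies to the left-hand side.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Proposition~\ref{prop:entropy}, the following hold.
\begin{itemize}
\item[(i)] If $v=0$, $f=0$ and $\delta=Q(\mu+\lambda)$ with $Q\ge1$, then for every $\Gamma>0$
\[
\iint g\,\frac{X}{X+\Gamma Z}\le\frac{\Theta(Q,\eta)}{\Theta(Q,\eta)+\Gamma}\iint g .
\]
\item[(ii)] If $\lambda=0$, then $\displaystyle\iint f\frac XZ\le A\Big[\ell\Big(\frac\delta\mu\Big)+\eta+\log\Big(1+\frac BA\Big)\Big]$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) we have $\bar q=Q$. Let $m$ be the mean of $X/Z$ for the probability density $g/A$. It is finite by \eqref{master}, because $\ell$ grows linearly. Jensen's inequality gives $\ell(m)\le\ell(Q)+\eta$, so $m\le\Theta(Q,\eta)$. The function $q\mapsto q/(q+\Gamma)$ is concave and increasing, and a second use of Jensen's inequality proves (i). For (ii), drop the first term of \eqref{master} and insert $\bar q=\delta A/(\mu(A+B))$.
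\end{proof}

These bounds hold for every emergence history $g$. The next proposition turns such a bound into stability. Given a solution of \eqref{sys}, let $X$ be the density of wild males that emerged after time $0$:
\begin{equation}\label{X}
\partial_tX=L_MX+cE-\delta_MX,\qquad X(0)=0 .
\end{equation}

\begin{proposition}\label{prop:stab}
Fix a law \eqref{law} with $k_s<\delta_s$ and a number $P\in(0,1/R)$. Consider a family of closed-loop solutions, in any habitats, that is invariant under forward time shifts. Assume that each of them satisfies
\begin{equation}\label{P}
\iint E\,\frac X{X+\gamma M_s}\le P\iint E\qquad\forall T>0 .
\end{equation}
Then \eqref{ges} holds on the family, with $C$ and $\omega$ depending only on $P$, the gains and the biological constants.
\end{proposition}

\begin{proof}
Let $M^0=M-X$ and $I=\iint E$. Almost everywhere on $\{E>0\}$ we have
\[
p\le\frac X{X+\gamma M_s}+\frac{M^0}M .
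\]
If $M(0)=0$, then $M^0=0$. Otherwise apply Corollary~\ref{cor}(ii) to the pair $(M^0,M)$, with $L=L'=L_M$, $\mu=\delta=\delta_M$, $v=M(0)$, $g=0$ and $f=cE$. Since $\log(1+y)\le\sqrt y$, we obtain
\[
c\iint E\,\frac{M^0}M\le\sqrt{cI\norm{M(0)}} .
\]
Fix $P'\in(P,1/R)$. By \eqref{P} and Young's inequality, $\iint pE\le P'I+C\norm{x(0)}$. The first two equations of \eqref{sys} give
\[
aI\le\norm{E(0)}+\beta_E\iint F,\qquad \delta_F\iint F\le\norm{F(0)}+b\iint pE .
\]
Hence $(1-RP')I\le C\norm{x(0)}$ for every $T$. We integrate in turn the equations of $F+F_s$, $M$ and $M_s$, using $k_s<\delta_s$ in the last one. Since also $\frac d{dt}\norm x\le C\norm x$, there is a constant $C_1$ such that
\[
\int_0^\infty\norm{x(t)}\,dt\le C_1\norm{x(0)},\qquad\sup_{t\ge0}\norm{x(t)}\le C_1\norm{x(0)} .
\]
We finish with Datko's argument \cite{Da}. Both bounds hold from every initial time, so
\[
t\norm{x(t)}\le C_1\int_0^t\norm{x(\tau)}\,d\tau\le C_1^2\norm{x(0)} .
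\]
Thus $\norm x$ is at least halved over each interval of length $2C_1^2$, and \eqref{ges} follows.
\end{proof}

\subsection{Linear feedback laws depending on the whole local state}\label{sec:all}

We first construct the worst habitats. Given $Q\ge1$ and $\eta\ge0$, let $\Theta=\Theta(Q,\eta)$ and $z=\Theta/Q\ge1$. Males move between two patches at the rates
\begin{equation}\label{rates}
\begin{array}{c|cc}
 &1\to2&2\to1\\ \hline
\text{wild}&\theta&z\kappa\\
\text{sterile}&z\theta&\kappa
\end{array}
\end{equation}
which we choose as follows.
\begin{itemize}
\item[(a)] If $Q=1$, then $\kappa=0$ and $\theta>0$ is free.
\item[(b)] If $Q>1$ and $\eta>0$, then $\kappa=\delta_M(Q-1)/(z-1)$ and $\theta>0$ is free.
\item[(c)] If $Q>1$ and $\eta=0$, then $\theta=\kappa=0$.
\end{itemize}
In cases (a) and (b) we have
\begin{equation}\label{balance}
\delta_M+z\kappa=Q\delta_M+\kappa .
\end{equation}

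\begin{proposition}\label{prop:worst}
The rates \eqref{rates} satisfy $\DD\le\eta$.
\end{proposition}

\begin{proof}
Case (c) is clear. Otherwise $h_1=\theta\ell(z)$ and $h_2=z\kappa\ell(1/z)$. For $v\ge0$ of mass one, let $\tau_i=\int_0^\infty e^{-\delta_Mt}(U_M(t,0)v)_i\,dt$. Then $\tau_2\le1/\delta_M$ and $(\delta_M+\theta)\tau_1=v_1+z\kappa\tau_2$. As $\ell(z)+\ell(1/z)=(z-1)^2/z$, we get
\[
h_1\tau_1+h_2\tau_2\le\ell(z)+\frac{\kappa(z-1)^2}{\delta_M}=\ell(z)+(Q-1)(z-1)=\ell(zQ)-\ell(Q)=\eta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eta\ge0$. For a law \eqref{law} with nonnegative gains, define
\[
Q=\max\Big\{1,\ \frac{\psi(\delta_s-k_s)}{\psi\delta_M+k_M}\Big\}\ \text{ if }\psi>0,\qquad Q=1\ \text{ if }\psi=0 .
\]
This law uniformly stabilises $\HH_\eta$ if and only if
\begin{equation}\label{cond}
k_s<\delta_s\qquad\text{and}\qquad\psi>\frac{R-1}\gamma\,\Theta(Q,\eta).
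\end{equation}
If $k_s<\delta_s$ and $\psi<r^*\Theta(Q,\eta)$, then the closed loop has an equilibrium with $E\ne0$ in some habitat of $\HH_\eta$ with three patches and constant coefficients. If $k_1=k_2=0$, all the counterexamples can be taken with at most two patches and $\Pi=\mathrm{Id}$.
\end{theorem}

\begin{proof}
Write $\Theta=\Theta(Q,\eta)$.

\emph{Sufficiency.} Assume \eqref{cond}. Put $\lambda=k_M/\psi$ and $\delta=Q(\delta_M+\lambda)$, so that $\delta\ge\delta_s-k_s$. Given a solution, let $X$ be as in \eqref{X} and let $Z$ solve
\[
\partial_tZ=L_sZ+cE+\lambda X-\delta Z,\qquad Z(0)=0 .
\]
The difference $W=M_s-\psi Z$ satisfies $W(0)\ge0$ and
\[
\partial_tW-L_sW+\delta W=k_1F+k_2F_s+k_M(M-X)+(\delta-\delta_s+k_s)M_s\ge0 .
\]
Hence $M_s\ge\psi Z$. Corollary~\ref{cor}(i), with $g=cE$ and $\Gamma=\gamma\psi$, gives \eqref{P} with $P=\Theta/(\Theta+\gamma\psi)$. By \eqref{cond} we have $P<1/R$, and Proposition~\ref{prop:stab} applies.

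\emph{Necessity.} If $k_s\ge\delta_s$, a solution made of sterile males only does not decay. Assume therefore that $k_s<\delta_s$ and $\psi\le r^*\Theta$. Take
\[
0\le\omega<\min\{a,\delta_F,\delta_M,\delta_s-k_s\},
\]
with $\omega>0$ if $\psi=r^*\Theta$. Then
\begin{equation}\label{Rom}
R_\omega:=\frac{\beta_Eb}{(a-\omega)(\delta_F-\omega)}>1+\frac{\gamma\psi}\Theta .
\end{equation}
We construct a habitat in $\HH_\eta$ with a solution $e^{-\omega t}\bar x$, where $\bar x\neq 0$. Since $\omega$ can be arbitrarily small, this excludes uniform stabilisation. The choice $\omega=0$ gives the equilibrium.

Males move between patches 1 and 2 according to \eqref{rates}, and they neither enter nor leave patch 3. Females jump from 1 to 3 at a rate $\zeta$, and $\Pi$ sends all eggs to patch 1. By Proposition~\ref{prop:worst}, the habitat belongs to $\HH_\eta$.

In the rest of the proof the state variables denote the components of $\bar x$. Take $cE_1=1$ and $E_2=E_3=0$, and regard the value $p\in[0,1]$ in patch 1 as a parameter. The equations for the adults are then linear. They have a unique solution, which is nonnegative and continuous in $p$. Let $\varepsilon=k_1F_1+k_2F_{s,1}$. Since $F_1+F_{s,1}=bE_1/(\delta_F-\omega+\zeta)$, we have $\varepsilon\to0$ as $\zeta\to\infty$, uniformly in $p$ and $\theta$.

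Put $\mu=\delta_M-\omega$ and $d=\delta_s-k_s-\omega$. The totals of wild and of sterile males over patches 1 and 2 are
\[
N=\frac1\mu,\qquad N_s=\frac{\psi+\varepsilon+k_M/\mu}d,
\]
and in patch 1
\[
(\mu+\theta+z\kappa)M_1=1+z\kappa N,\qquad(d+z\theta+\kappa)M_{s,1}=\psi+\varepsilon+k_MM_1+\kappa N_s .
\]
If $Q>1$, then $d=Q(\delta_M+k_M/\psi)-\omega\ge Q(\mu+k_M/\psi)$. In that case the limit of $N_s$ as $\zeta\to\infty$ is at most $\psi/(Q\mu)$.

Let $\zeta\to\infty$, and also $\theta\to\infty$ in cases (a) and (b). Then $M_{s,1}/M_1$ converges uniformly in $p$. In case (a) the limit is $\psi/z=\psi/\Theta$. In case (c) the ratio is $N_s/N$, whose limit is at most $\psi/Q=\psi/\Theta$. In case (b) the limit is at most
\[
\frac{\psi+\kappa\psi/(Q\mu)}{z(1+z\kappa/\mu)}=\frac\psi\Theta\cdot\frac{Q\mu+\kappa}{\mu+z\kappa}\le\frac\psi\Theta,
\]
because \eqref{balance} gives $Q\mu+\kappa=\mu+z\kappa-(Q-1)\omega$.

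By \eqref{Rom}, we can thus fix the rates so that $p\mapsto(1+\gamma M_{s,1}/M_1)^{-1}$ maps $[0,1]$ into $(1/R_\omega,1]$. This continuous map has a fixed point $p$, for which all the adult equations of \eqref{sys} hold. Finally $\norm F=bpE_1/(\delta_F-\omega)$, so the aquatic equation holds with
\[
K(t)=\frac{E_1\,e^{-\omega t}}{1-1/(R_\omega p)}>0 .
\]
If $k_1=k_2=0$, then $\varepsilon=0$. We may then take $\zeta=0$ and $\Pi=\mathrm{Id}$, and remove patch 3.
\end{proof}

\begin{remark}
For $\eta=0$ and $k_s<\delta_s$, condition \eqref{cond} reads
\[
\min\Big\{\psi,\ \frac{\psi\delta_M+k_M}{\delta_s-k_s}\Big\}>\frac{R-1}\gamma .
\]
The two laws of \cite{A} have $k_M=k_s=\delta_s-\delta_M$, or $k_s=0$ and $k_M>\psi(\delta_s-\delta_M)$. Both have $Q=1$. The condition $\psi>r^*$, shown in \cite{A} to be sufficient in one patch, is therefore necessary and sufficient for them on all of $\HH_0$. On $\HH_\eta$ it becomes $\psi>r^*\Theta(1,\eta)$.
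\end{remark}

In biological terms, adults may leave a breeding site so quickly that their local density says little about the number of matings there. The aquatic stage always measures that number. Male counts can lower the required value of $\psi$, but never below $r^*\Theta(1,\eta)$. Female counts do not lower it at all; this last conclusion uses the fact that females may lay away from the place where they are counted.

\subsection{Linear feedback laws depending on the aquatic stage only}\label{sec:egg}

We now consider the law $u=\psi cE$, and we define
\begin{equation}
\psi^*(\eta):=\frac{R-1}\gamma\,\Theta\Big(\frac{\delta_s}{\delta_M},\eta\Big).
\end{equation}

\begin{theorem}\label{thm:opt}
Let $\eta\ge0$.
\begin{itemize}
\item[(i)] The law $u=\psi cE$ uniformly stabilises $\HH_\eta$ if and only if $\psi>\psi^*(\eta)$.
\item[(ii)] Let $0\le\psi<\psi^*(\eta)$. There is a habitat in $\HH_\eta$, with two patches, constant coefficients and $\Pi=\mathrm{Id}$, that has the following property. Let $x$ be a solution for any measurable control $u\ge0$ such that
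\begin{equation}\label{budget}
\norm{u(t)}\le\psi c\norm{E(t)}\quad\text{for almost every }t\ge0 .
\end{equation}
If $E_1(0)>0$, $E_2(0)=F_2(0)=0$ and $M_s(0)=0$, then $E(t)$ does not tend to $0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:main} with $Q=\delta_s/\delta_M$. For (ii), use the rates \eqref{rates} with this $Q$, and take $L_F=0$ and $K$ constant. Then $E_2=F_2=0$ at all times. Suppose that $E_1(t)\to0$. By \eqref{budget}, the solution is then bounded.

Let $\sigma=\delta_s+\kappa$. Let $Z$ solve $\dot Z=L_sZ+cE-\delta_sZ$ with $Z(0)=(M_1(0),zM_2(0))$. By \eqref{budget} we have $\norm{M_s}\le\psi\norm Z$. Moreover,
\[
\dot M_{s,1}=u_1+\kappa\norm{M_s}-(\sigma+z\theta)M_{s,1},\qquad
\dot Z_1=cE_1+\kappa\norm Z-(\sigma+z\theta)Z_1 .
\]
Hence $M_{s,1}\le\psi Z_1$.

We next express $Z_1$ in terms of $M_1$, using Laplace transforms in the variable $\xi$. In cases (a) and (b), relation \eqref{balance} gives $\sigma=\delta_M+z\kappa$, and we find
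\[
\hat M_1=\frac{J}{(\xi+\delta_M)(\xi+\sigma+\theta)},\qquad
\hat Z_1=\frac{J}{(\xi+\delta_s)(\xi+\sigma+z\theta)},
\]
with the same numerator $J=(\xi+\sigma)(c\hat E_1+M_1(0))+z\kappa M_2(0)$. Thus
\[
\hat Z_1=G\hat M_1,\qquad G(\xi)=\frac{\xi+\delta_M}{\xi+\delta_s}\cdot\frac{\xi+\sigma+\theta}{\xi+\sigma+z\theta}.
\]
This last identity also holds in case (c), where $\theta=0$ and $G(0)=1/\Theta$. In cases (a) and (b), $G(0)\to1/\Theta$ as $\theta\to\infty$. Since $\psi<r^*\Theta$, we can fix $\theta$, independently of the solution, so that
\begin{equation}\label{G0}
1+\gamma\psi G(0)<R .
\end{equation}
The zeros and poles of $G$ interlace, because $\delta_M\le\delta_s\le\sigma+\theta\le\sigma+z\theta$. Therefore $G(\xi)=1-\sum_{j=1}^2\alpha_j/(\xi+\lambda_j)$ with $\alpha_j\ge0$ and $\lambda_j>0$. In the time domain,
\[
Z_1=M_1-\alpha_1Y_1-\alpha_2Y_2,\qquad\dot Y_j=M_1-\lambda_jY_j,\quad Y_j(0)=0 .
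\]

Let $\av\cdot$ be the mean over $[1,T]$, and let $T\to\infty$. The functions $E_1,F_1,M_1,Y_1,Y_2$ are positive and bounded on $[1,\infty)$. Each such function $y$ satisfies $\limsup\av{\dot y/y}\le0$. For $y=Y_j$ this gives $\limsup\av{M_1/Y_j}\le\lambda_j$, and hence $\liminf\av{Y_j/M_1}\ge1/\lambda_j$ by the Cauchy--Schwarz inequality. In patch 1 we have $1/p\le1+\gamma\psi Z_1/M_1$, so
\[
\limsup\av{1/p}\le1+\gamma\psi G(0).
\]
For $y=E_1$, using $E_1/K\to0$, and for $y=F_1$, we obtain
\[
\limsup\av{F_1/E_1}\le a/\beta_E,\qquad\limsup\av{pE_1/F_1}\le\delta_F/b .
\]
The product of the three functions $1/p$, $F_1/E_1$ and $pE_1/F_1$ is $1$. By H\"older's inequality, the product of their means is at least $1$. Thus $R\le1+\gamma\psi G(0)$, which contradicts \eqref{G0}.
\end{proof}

\begin{remark}
Laws with adult terms need not satisfy \eqref{budget}, but they cannot beat $\psi^*(\eta)$ in total either. Let \eqref{cond} hold and take $T=\infty$. Inserting $\delta_M\iint M\ge\iint cE$ and $\delta_s\iint M_s\ge\iint u$ in \eqref{law} gives
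\[
\iint u\ \ge\ \frac{\delta_s}{\delta_M}\,\frac\psi Q\iint cE\ \ge\ \psi^*(\eta)\iint cE .
\]
For the last step, note that $Q\le\delta_s/\delta_M$ and that $z=\Theta/Q$, which solves $Q(z-1)-\log z=\eta$, is nonincreasing in $Q$.
\end{remark}

The biological meaning is the following. The number $\psi^*(0)=r^*\delta_s/\delta_M$ is the release per emerging male that sustains the ratio $r^*$ in a well-mixed steady state. So when both kinds of males move alike, heterogeneity and fluctuations do not raise the required gain. When they move differently, the worst case acts exactly like an increase of the sterile death rate from $\delta_s$ to $\Theta\delta_M$. Table~\ref{tab} gives some values.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\eta$&0&0.1&0.5&1\\
\midrule
$\Theta(\delta_s/\delta_M,\eta)$&1.20&1.57&2.39&3.17\\
$\psi^*(\eta)$&72.3&94.4&143.9&191.1\\
\bottomrule
\end{tabular}
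\caption{Rounded thresholds for $\gamma=1$ and the parameter values listed in \cite[Table~1]{A}, from which we compute $R=61.25$ and $\delta_s/\delta_M=1.2$.}
\label{tab}
\end{table}

\subsection{Unequal diffusion coefficients}\label{sec:diff}

If $L_M=d_M\Delta$ and $L_s=d_s\Delta$ with $d_s\ne d_M$, then $\DD=\infty$. Proposition~\ref{prop:entropy} can still be used, because the aquatic stage cannot decay faster than at the rate $a$. We do not claim that the following gains are optimal.

\begin{theorem}\label{thm:diff}
Let $\rho>0$ and $\chi=\max\{1,a/\delta_M\}$. Assume that
\begin{align}
\psi&>r^*\max\Big\{\rho,\ \frac{\delta_s+(\rho-1)a}{\delta_M}\Big\}&&\text{if }\rho\ge1,\label{fast}\\
\gamma\psi&>\chi R\,\big[\ell(\delta_s/\delta_M)+\log(1+\gamma\psi)\big]&&\text{if }\rho<1 .\label{slow}
\end{align}
Consider the law $u=\psi cE$ in a habitat where $K$ and $L_M$ do not depend on time and $L_s=\rho L_M$. Then every solution with $E(0)\le K$ satisfies \eqref{ges}, with $C$ and $\omega$ independent of the habitat.
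\end{theorem}

\begin{proof}
The inequality $E\le K$ is preserved by the first equation of \eqref{sys}. The family of these solutions is thus invariant under forward time shifts, and it suffices to prove \eqref{P} with $P<1/R$.

The function $g=cE$ belongs to $W^{1,1}_{\rm loc}([0,\infty);L^1(\Omega))$, and $\partial_tg+ag\ge0$. Write $L=L_M$, let $X$ be as in \eqref{X}, and let $Z$ solve $\partial_tZ=\rho LZ+g-\delta_sZ$ with $Z(0)=0$. Then $M_s\ge\psi Z$. We differentiate $X(t)=\int_0^te^{\tau(L-\delta_M)}g(t-\tau)\,d\tau$. This shows that $X$ is a strong solution and that
\[
\partial_tX+aX=e^{t(L-\delta_M)}g(0)+\int_0^te^{\tau(L-\delta_M)}(\partial_tg+ag)(t-\tau)\,d\tau\ge0 .
\]
In the same way, $Z$ is a strong solution and $\partial_tZ+aZ\ge0$.

Let $\rho\ge1$. Writing $\partial_tZ=\rho^{-1}\partial_tZ+(1-\rho^{-1})\partial_tZ$, we get
\[
\partial_tZ\ge LZ+\frac g\rho-Q\delta_MZ,\qquad Q:=\max\Big\{1,\frac{\delta_s+(\rho-1)a}{\rho\delta_M}\Big\}.
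\]
So $\rho Z$ dominates the solution with operator $L$, source $g$, death rate $Q\delta_M$ and zero initial datum. Corollary~\ref{cor}(i), with $L'=L$, $\lambda=0$ and $\Gamma=\gamma\psi/\rho$, gives \eqref{P} with $P=\rho Q/(\rho Q+\gamma\psi)$. This is less than $1/R$ by \eqref{fast}.

Let $\rho<1$ and $\varphi=\partial_tX+\chi\delta_MX\ge0$. Then
\[
\partial_tX=\rho LX+\tilde g-\mu X,\qquad\tilde g=\rho g+(1-\rho)\varphi,\qquad\mu=\big(\rho+(1-\rho)\chi\big)\delta_M\ge\delta_M .
\]
Put $I=\iint g$, which we may assume positive. Since $I=\norm{X(T)}+\delta_M\iint X$, both $\iint\varphi$ and $A=\iint\tilde g$ lie in $[I,\chi I]$. The function $X+\gamma\psi Z$ dominates the solution with operator $\rho L$, source $\tilde g+\gamma\psi g$, death rate $\delta=\max\{\mu,\delta_s\}$ and zero initial datum. We apply Corollary~\ref{cor}(ii) with both operators equal to $\rho L$, common source $\tilde g$ and $f=\gamma\psi g$. As $1\le\delta/\mu\le\delta_s/\delta_M$, it gives
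\[
\gamma\psi\iint g\,\frac X{X+\gamma\psi Z}\le\chi I\,\big[\ell(\delta_s/\delta_M)+\log(1+\gamma\psi)\big].
\]
By \eqref{slow}, this implies \eqref{P} with $P<1/R$.
\end{proof}

With the parameters used for Table~\ref{tab}, we have $\chi=1$, and $\psi=363$ satisfies \eqref{slow}. In the setting of Theorem~\ref{thm:diff}, this one gain works in every domain, however slowly the sterile males diffuse compared with the wild ones.

\section{Conclusion}

A local linear law with nonnegative gains that must work uniformly on $\HH_\eta$ has to use the aquatic stage, and it needs no other measurement. In that case the habitat enters the exact threshold only through $\eta$. The threshold is $\Theta(R-1)/\gamma$, where $\Theta-1-\log\Theta$ is the total divergence allowed between the life of a wild male and that of a sterile male. No other control can lower this worst-case bound on the release rate per emerging male.

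These results have limits. The necessary conditions concern the whole class, and most of the extremal habitats have fast movement, so smaller gains or adult counts may suffice in a particular habitat. We have also assumed that females mate where they emerge, and that the aquatic stage is measured everywhere and without delay. Delayed mating, unobserved breeding sites and the exact threshold for unequal diffusion coefficients are not treated here.

\begin{thebibliography}{99}
\bibitem{A} K. Agbo Bidi. Some linear feedback laws for stabilisation of sterile insect technique control system. arXiv:2503.12986, 2025.
\bibitem{AAC} K. Agbo Bidi, L. Almeida and J.-M. Coron. Global stabilization of a sterile insect technique model by feedback laws. \emph{J. Optim. Theory Appl.}, 204(2):30, 2025.
\bibitem{AAC2} K. Agbo Bidi, L. Almeida and J.-M. Coron. Feedback stabilization for a spatial-dependent sterile insect technique model with Allee effect. arXiv:2502.03898, 2025.
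\bibitem{Bl} P.-A. Bliman. Basic offspring number and robust feedback design for the biological control of vectors by sterile insect release technique. arXiv:2410.23729, 2024.
\bibitem{BCDV} P.-A. Bliman, D. Cardona-Salgado, Y. Dumont and O. Vasilieva. Implementation of control strategies for sterile insect techniques. \emph{Math. Biosci.}, 314:43--60, 2019.
\bibitem{BNV} P.-A. Bliman, N. Nguyen and N. Vauchelet. Efficacy of the sterile insect technique in the presence of inaccessible areas: a study using two-patch models. arXiv:2403.20069, 2024.
\bibitem{BRS} V. I. Bogachev, M. R\"ockner and S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J. Funct. Anal.}, 271:1262--1300, 2016.
\bibitem{Da} R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. \emph{SIAM J. Math. Anal.}, 3:428--445, 1972.
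\bibitem{HPST} B. Hilder, M. A. Peletier, U. Sharma and O. Tse. An inequality connecting entropy distance, Fisher information and large deviations. arXiv:1812.04358, 2018.
\bibitem{Kn} E. F. Knipling. Possibilities of insect control or eradication through the use of sexually sterile males. \emph{J. Econ. Entomol.}, 48:459--462, 1955.
\bibitem{MMP} P. Michel, S. Mischler and B. Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.}, 84:1235--1260, 2005.
\bibitem{SBD} M. Strugarek, H. Bossin and Y. Dumont. On the use of the sterile insect release technique to reduce or eliminate mosquito populations. \emph{Appl. Math. Model.}, 68:443--470, 2019.
\end{thebibliography}

\end{document}
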